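# The Price of a Design-Free Prior in Bayesian Group Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priors for group selection are usually specified without reference to the correlations between groups. We determine what this costs. Consider Gaussian linear regression with unit noise variance and $G\to\infty$ orthonormalized groups of size $m\ge2$, at most $s\ge2$ of which are active. Suppose that the normalized Gram matrix of any $2s$ groups has eigenvalues within $1\pm\kappa$, where $\kappa\le1/2$. Exact selection is possible once the squared signal $n\|\beta_g\|^2$ of each active group has order $\log G+\sqrt{m\log G}$. For priors that do not depend on the design, we prove that the threshold for uniform strong selection consistency has exact order
$$\log G+\sqrt{m\log G}+m\log(1+\kappa^2s).$$
The lower bound covers every such prior, apart from those with exponentially large odds against the null model, and assumes a sample size large enough to realize the designs. A spike and slab prior attains it, and a design-dependent $g$-prior removes the last term. We also find the exact design-free rate for additive models in white noise with a nonuniform design density. With subpolynomial sparsity and log-dimension, it is polynomially slower than the optimal rate.

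**Keywords:** group selection, spike and slab priors, strong selection consistency, additive models, lower bounds for posteriors.

## 1 Introduction

Covariates often enter a regression in groups, such as the indicators of a factor or the basis functions of a nonparametric component. The scientific question is then which groups matter. A Bayesian analysis answers with a posterior probability for each set of groups. The analysis has strong selection consistency if the probability of the true set tends to one.

We study the model
$$Y=\sum_{g=1}^G X_g\beta_g+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1.1}$$
where each $X_g$ is $n\times m$ and at most $s$ of the $\beta_g$ are nonzero. Penalized methods for (1.1) go back to Yuan and Lin (2006), and Zhang et al. (2026) give recent guarantees under correlated designs. Xu and Ghosh (2015) analyzed a spike and slab prior under orthogonality. Yang and Narisetty (2020) proved strong selection consistency for correlated designs and additive models. Even under orthogonality, their conditions require $n\|\beta_g\|^2$ of order $sm\log G$. Further posterior theory was developed by Ning et al. (2020) and Bai et al. (2022).

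Much weaker groups can be selected. In the sequence model the optimal order is $\log G+\sqrt{m\log G}$ (Butucea et al., 2023), and Wahl (2014) reached this order for dependent covariates with known sparsity. For large $m$ it is far below the order $m$ needed to estimate a group. It is natural to expect that a better slab, or a suitable hyperprior, would close the gap.

In this paper we show that the gap cannot be closed by a prior that is the same for all designs, unless it has exponentially large odds against the null model. Suppose such a prior selects correctly for an orthogonal design at a squared signal below a small multiple of $m\log(1+\kappa^2s)$. Then changing a single column, to create a correlation $\kappa$, makes the posterior probability of the true model tend to zero for some admissible coefficient vector. We assume no independence, symmetry, tail condition or parametric form. We also construct a spike and slab prior that matches the resulting threshold up to a constant, for every $\kappa\le1/2$.

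The closest earlier results concern estimation of a functional. Robins and Ritov (1997) showed that likelihood-based procedures can fail by ignoring an ancillary design; see also Ritov et al. (2014). Shrinkage of a nuisance component is known to bias a correlated parameter (Rice, 1986; Castillo, 2012; Hahn et al., 2018), and design-dependent priors are a known remedy (Ray and van der Vaart, 2020). Berger et al. (2003) studied the inconsistency of particular Bayes factors in growing dimension. To our knowledge, no earlier work bounds the selection threshold over all design-free priors or identifies its order.

Section 2 gives the results for (1.1), Section 3 treats additive models, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Bayesian Group Selection with Design-Free Priors

### 2.1 Model

All quantities may depend on $n$, and limits are taken as $n\to\infty$. In this section, $c$ and $C$ denote universal positive constants. We use the following notation.

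**Coefficients:** Let $S(\beta)=\{g:\beta_g\ne0\}$ and
$$\mathcal B(r)=\{\beta:\ |S(\beta)|\le s,\ \ n\|\beta_g\|^2\ge r^2\text{ for all }g\in S(\beta)\}.$$

**Designs:** Put $\Sigma=X'X/n$. For sets of groups $T$ and $U$, write $\Sigma_{TU}$ for the corresponding block, and $\Sigma_T=\Sigma_{TT}$. The class $\mathcal X(\kappa)$ consists of the designs with $\Sigma_{gg}=I_m$ for all $g$ and $\|\Sigma_T-I\|_{\rm op}\le\kappa$ whenever $|T|\le2s$.

**Priors:** A prior $\Pi$ is any probability distribution for $\beta$, and $\Pi(T)$ is its probability that $S(\beta)=T$. It is *design-free* if the same distribution is used for every design. It may depend on $n,m,s,G,\kappa$ and $r$. This includes hierarchical priors, nonlocal slabs and within-group $g$-priors, since $X_g'X_g$ is fixed.

**Consistency:** A prior is *consistent at level $r$* on a set of designs if
$$\inf_X\ \inf_{\beta\in\mathcal B(r)}\mathbb E_{X,\beta}\,\Pi(S(\beta)\mid Y)\to1,$$
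where $X$ ranges over that set.

### 2.2 Posterior Distribution of the Model

We work with $\theta=\sqrt n\,\beta$ and the sufficient statistic $Z=X'Y/\sqrt n\sim N(\Sigma\theta,\Sigma)$. If $\mu_T$ is the prior of $\theta$ given the model $T$, then
$$\Pi(T\mid Y)\propto\Pi(T)M_T,\qquad M_T=\int\exp\{\langle Z,x\rangle-\tfrac12\langle x,\Sigma x\rangle\}\,\mu_T(dx).\tag{2.1}$$
Suppose the active groups have independent slabs $\mu$, and let $\Pi_U(\cdot\mid Y)$ be the posterior within model $U$. For $g\notin U$,
$$\frac{M_{U\cup\{g\}}}{M_U}=\int F(Z_g-\Sigma_{gU}x_U)\,\Pi_U(dx\mid Y),\qquad F(z)=\int e^{\langle z,y\rangle-\|y\|^2/2}\mu(dy).\tag{2.2}$$
For $\mu=N(0,\eta I_m)$, the function $F$ is
$$F_\eta(z)=(1+\eta)^{-m/2}\exp\Big\{\frac{\eta\|z\|^2}{2(1+\eta)}\Big\}.\tag{2.3}$$

**Remark.** These formulas show that a slab has two conflicting tasks. To detect a squared signal much smaller than $m$, it must be narrow, since otherwise (2.3) charges an Occam penalty of order $m$. But a narrow slab shrinks the active groups almost to zero. The subtraction in (2.2) then fails to adjust for them, and their signal leaks into correlated inactive groups. Theorem 2.1 shows that this conflict is not special to independent or Gaussian slabs.

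### 2.3 Theoretical Results

Define
$$\Delta_*=\log G+\sqrt{m\log G},\qquad \Delta_{\rm free}=\Delta_*+m\log(1+\kappa^2s).$$
We use the following conditions.

(A.1) On the dimensions: $G\to\infty$, $2\le s\le G$ and $m\ge2$.

(A.2) On the correlation: $0\le\kappa\le1/2$.

(A.3) On the sample size: $n\ge Gm$, or $n\ge C\kappa^{-2}s(m+\log G)$ for a sufficiently large $C$.

(A.4) On the prior odds: $\Pi(T)\le e^{sr^2}\Pi(\emptyset)$ whenever $|T|\le s$.

Condition (A.3) allows far more covariates than observations. Its only role is to provide a design $X^\circ\in\mathcal X(\kappa)$ in which each of the first $s$ groups is orthogonal to every other group.

Condition (A.4) excludes only an exponentially strong preference for nonempty models. It holds for independent inclusion with probability at most $1/2$, and for every prior with $\Pi(\emptyset)\ge e^{-sr^2}$. It places no restriction on the distributions $\mu_T$.

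**Theorem 2.1.** *Assume (A.1)–(A.3), and let $\Pi$ be any design-free prior that satisfies (A.4) and is consistent at level $r$ for the design $X^\circ$. If*
$$r^2\le c\,m\log(1+\kappa^2s),$$
*then there are $\beta\in\mathcal B(r)$ and $X\in\mathcal X(\kappa)$, with $X$ differing from $X^\circ$ in one column, under which*
$$\Pi(S(\beta)\mid Y)\xrightarrow{P}0.$$

The posterior overwhelmingly prefers a model with one false group to the true model. The offending design can be very simple. Suppose $s=2$ and the prior is invariant under rotations within groups. After a rotation, the failure occurs when $X_2'X_1/n$ is $\kappa/m$ times the all-ones matrix. This is the correlation pattern in the two-group example of Yang and Narisetty (2020).

For the upper bounds we use the model prior
$$\Pi(T)\propto q^{|T|}1\{|T|\le s\},\qquad q\le1,\tag{2.4}$$
which satisfies (A.4). The values of $q$ are given in the proofs. Let $\mathrm{Lap}(\lambda)$ have density proportional to $e^{-\lambda\|x\|}$ on $\mathbb R^m$, as in Xu and Ghosh (2015). For a large universal constant $K$, put $\eta=K\Delta_{\rm free}/m$ and
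$$\mu=\begin{cases}\mathrm{Lap}\big(\sqrt{m/(1+\kappa^2s)}\big),&\eta>1,\\[2pt] (1-e^{-10m})\,N(0,\eta I_m)+e^{-10m}\,\mathrm{Lap}(\sqrt m),&\eta\le1.\end{cases}\tag{2.5}$$

**Theorem 2.2.** *Assume (A.1) and (A.2). For a suitable $q$, the design-free prior (2.4) with independent slabs $\theta_g\sim\mu$ is consistent at level $r$ on $\mathcal X(\kappa)$ whenever $r^2\ge C\Delta_{\rm free}$.*

No upper bound on the coefficients is needed. The next result supplies the benchmark. Its rate is known, and its posterior is essentially a Bayesian form of Wahl's (2014) criterion.

**Theorem 2.3.** *Assume (A.1) and (A.2), and put $\gamma=\min\{1,\sqrt{\log G/m}\}$. For a suitable $q$, the prior (2.4) with Zellner's (1986) joint $g$-prior $\mu_T=N(0,\gamma\Sigma_T^{-1})$ is consistent at level $r$ on $\mathcal X(\kappa)$ whenever $r^2\ge C\Delta_*$. If $r^2\le c\Delta_*$, no selector recovers $S(\beta)$ with probability tending to one uniformly over $\mathcal B(r)$, for any design in $\mathcal X(\kappa)$.*

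**Corollary 2.4.** *Assume (A.1)–(A.3). A design-free prior that satisfies (A.4) and is consistent at level $r$ on $\mathcal X(\kappa)$ exists if $r^2\ge C\Delta_{\rm free}$, and does not exist if $r^2\le c\Delta_{\rm free}$.*

For fixed $\kappa>0$, the design-free threshold has order $\log G+m\log s$, against the optimal $\log G+\sqrt{m\log G}$. When $m\ge\log G$, the two orders agree if and only if $\kappa^2s=O(\sqrt{\log G/m})$. Thus even correlations that tend to zero can make every prior in this class suboptimal.

## 3 Applications to Specific Statistical Models

### 3.1 Nonparametric Additive Models

We first consider the white noise form of additive regression with design density $p$:
$$dY(x)=f(x)\,dx+\{np(x)\}^{-1/2}dW(x),\qquad f(x)=\sum_{g\in S}f_g(x_g),\quad x\in[0,1]^G.\tag{3.1}$$
Let $e_1,e_2,\dots$ be the trigonometric basis of the mean-zero functions in $L^2[0,1]$, and put $\|h\|_\alpha^2=\sum_kk^{2\alpha}\langle h,e_k\rangle^2$. Fix $\alpha>0$ and $\kappa\in(0,1/2]$; constants may now depend on both. We assume the following.

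(B.1) $G\to\infty$ and $2\le s\le G$.

(B.2) $p$ has uniform one-dimensional marginals and $\sup|p-1|\le\kappa$.

(B.3) $|S|\le s$, and each $f_g$ with $g\in S$ has mean zero, $\|f_g\|_\alpha\le1$ and $\|f_g\|\ge\rho$.

A design-free prior is now any Borel distribution on additive functions with mean-zero components in $L^2$, chosen independently of $p$. Consistency is uniform over (B.3), and (A.4) is read with $r^2=n\rho^2$.

**Theorem 3.1.** *Assume (B.1), and let a design-free prior be consistent in (3.1) for $p\equiv1$. Suppose that one of the following holds.*

*(a) The prior satisfies (A.4), and $\rho^2\le c\min\{1,\ s^{1/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}\}$.*

*(b) For $p\equiv1$ and some constant $C_1$, the posterior mass within squared distance $C_1sn^{-2\alpha/(2\alpha+1)}$ of $f$ tends to one uniformly over (B.3). Moreover, $\rho^2\le c\min\{1,\ sn^{-2\alpha/(2\alpha+1)}\}$, where $c$ also depends on $C_1$.*

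*Then $\Pi(S\mid Y)\xrightarrow{P}0$ for some $p$ and $f$ satisfying (B.2) and (B.3).*

**Theorem 3.2.** *Assume (B.1). In (3.1), a design-free prior with Gaussian slabs and model prior (2.4) is consistent, uniformly over (B.2), if*
$$\rho^2\ge C\Big\{s^{1/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}+\frac{\log G}n\Big\}.\tag{3.2}$$
*A joint $g$-prior is consistent, uniformly over (B.2), if*
$$\rho^2\ge C\Big\{s^{1/(4\alpha+1)}\Big(\frac{\sqrt{\log G}}n\Big)^{4\alpha/(4\alpha+1)}+\frac{\log G}n\Big\}.\tag{3.3}$$

The term $\log G/n$ is necessary for any selector, by Fano's inequality. So whenever it tends to zero, the rate (3.2) is exact for design-free priors satisfying (A.4). The rate (3.3) is that of Wahl (2014). For bounded $s$ it is the optimal selection rate under the uniform design (see Butucea and Stepanova, 2017). When $s\log G=n^{o(1)}$, a design-free posterior is therefore held to the estimation exponent, although the testing exponent is attainable. For $\alpha=2$ these are $4/5$ and $8/9$.

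Part (b) needs no condition on the prior odds. Its contraction rate is the minimax estimation rate when $\log G=O(n^{1/(2\alpha+1)})$ (Raskutti et al., 2012). Proofs of selection consistency often assume that each active component is as large as the estimation error of the whole function. Part (b) shows that, for rate-optimal design-free posteriors, an assumption of this order is necessary.

### 3.2 Additive Regression with Random Covariates

The gap persists for spline priors in the sampled model
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{3.4}$$
where the $X_i$ have density $p$, the $\varepsilon_i$ are standard normal, and all are independent.

**Theorem 3.3.** *Assume (B.1), $\alpha>1$, $s\log G=n^{o(1)}$ and $\rho^2=n^{-a}$ with $\frac{2\alpha}{2\alpha+1}<a<\frac{4\alpha}{4\alpha+1}$. In (3.4), a joint $g$-prior is consistent uniformly over (B.2) and (B.3). This fails for every design-free prior that satisfies (A.4) and whose components are piecewise polynomials of bounded degree on $2^k\le n^b$ equal intervals, for a fixed $b<1/3$.*

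## 4 Conclusion

For design-free priors satisfying (A.4), correlation between groups adds the term $m\log(1+\kappa^2s)$ to the selection threshold. No slab or hierarchy removes it, while a prior that uses the between-group Gram matrix does.

The results assume known noise variance and describe the worst case, in which the coefficients are aligned with the correlation. The priors in our upper bounds use the bounds $s$ and $\kappa$, and $\alpha$ in Section 3. Adaptation and computation are not addressed. It also remains to remove the spline restriction from Theorem 3.3.

## Supplementary Material

### S.1 Posterior Bias Forces a False Selection

Let $T=\{1,\dots,s\}$ and $T^-=T\setminus\{1\}$, and let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_s$ be the parameter space of these groups. In both (1.1) and (3.1), when the true $\theta$ lies in $\mathcal H$, the log-likelihood ratio on $\mathcal H$ has the law of
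$$\ell(x)=\langle\Sigma\theta+\Sigma^{1/2}\xi,x\rangle-\tfrac12\langle x,\Sigma x\rangle.\tag{S.1}$$
Here $\Sigma$ is the Gram operator on $\mathcal H$, and $\xi$ is standard Gaussian, or isonormal in infinite dimensions. When $\Sigma=I$, write $Z=\theta+\xi$ and let $\Pi_Z$ be the posterior within model $T$.

**Lemma S.1.** *Let $v\in\mathcal H_1$ and $u\perp\mathcal H_1$ be unit vectors in $\mathcal H$, let $0<\kappa<1$, and let $r\to\infty$. Suppose that $\theta$ has support $T$ and first block $rv$, and put $\theta^-=\theta-rv$. Assume that, for $\Sigma=I$, the posterior probability of the true model tends to one under both $\theta$ and $\theta^-$, and that under $\theta$*
$$\Pi_Z\{x:\ \kappa\langle u,Z-x\rangle\ge2r\}\xrightarrow{P}1.\tag{S.2}$$
*Then, under $\theta^-$ and $\Sigma=I+\kappa(uv'+vu')$, with the same prior, the posterior odds of $T$ against $T^-$ tend to infinity in probability.*

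*Proof.* Put $\zeta=(1-\sqrt{1-\kappa^2})\langle v,\xi\rangle$. The noise $\xi+(\kappa\langle u,\xi\rangle-\zeta)v$ has covariance $\Sigma$. We may therefore couple the experiments $(\theta,I)$, $(\theta^-,I)$ and $(\theta^-,\Sigma)$ so that their log-likelihood ratios are
$$\begin{aligned}\ell^+(x)&=\langle Z,x\rangle-\|x\|^2/2,\\ \ell^-(x)&=\ell^+(x)-r\langle v,x\rangle,\\ \ell^\Sigma(x)&=\ell^+(x)+\langle v,x\rangle\{\kappa\langle u,Z-x\rangle-r-\zeta\}.\end{aligned}$$
They agree on model $T^-$. Let $W_0$ be the common prior integral of their exponentials over that model, and let $W^+,W^-,W^\Sigma$ be the integrals over model $T$.

By assumption, $W^+/W_0\to\infty$ and $W^-/W_0\to0$ in probability. Since $\ell^+\le\ell^-$ where $\langle v,x\rangle\le0$,
$$\Pi_Z\{\langle v,x\rangle\le0\}\le W^-/W^+\xrightarrow{P}0.$$
With probability tending to one, $|\zeta|\le r$. Then $\ell^\Sigma(x)\ge\ell^+(x)$ whenever $\langle v,x\rangle>0$ and $x$ lies in the set in (S.2). Hence $W^\Sigma\ge(1-o_P(1))W^+$, and $W^\Sigma/W_0\to\infty$. ∎

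### S.2 Proof of Theorem 2.1

*The design $X^\circ$.* If $n\ge Gm$, take an orthogonal design. Otherwise, take $s$ orthogonal groups and draw the other columns as standard Gaussian vectors in their orthogonal complement. Gaussian singular value bounds (Davidson and Szarek, 2001), a union bound and (A.3) give a realization whose normalized Gram matrices on $2s$ groups are within $\kappa/3$ of the identity. Orthonormalizing each group gives a design in $\mathcal X(\kappa)$.

*Constants.* Consistency distinguishes $\theta=0$ from a single group of norm $r$, so $r\to\infty$. Take $c=e^{-16}/400$ and put
$$N=sm,\qquad a=1+3r^2/m,\qquad \tau=e^{8a},\qquad B=\frac{\sqrt N}{10\tau}.$$
Then $N\ge r^2\to\infty$ and $\tau\le e^8(1+\kappa^2s)^{1/8}$. Using $\log(1+y)\le y/\sqrt{1+y}$, we obtain
$$\tau^4=o(N),\qquad \kappa B\ge2r.\tag{S.3}$$

Let $\theta^\circ\in\mathbb R^N$ have every block equal to $(r,0,\dots,0)$. Let $\mathcal V$ be the space of vectors that vanish on block 1 and on the first coordinate of every block. Its dimension is $d=(s-1)(m-1)\ge N/4$. All blocks of every point in $\theta^\circ+\mathcal V$ have norm at least $r$.

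*Step 1: a Lipschitz function.* Define $D\ge0$ by
$$e^{-D(z)^2/2}=\int e^{-\|z-x\|^2/2}\mu_T(dx),$$
and put $\Phi(\theta)=\mathbb ED(\theta+\xi)$. We have $\nabla(D^2/2)(z)=\int(z-x)\,\Pi_z(dx)$. By Jensen's inequality,
$$\exp\{\tfrac12\|\nabla(D^2/2)(z)\|^2\}\le\int e^{\|z-x\|^2/2}\,\Pi_z(dx)=e^{D(z)^2/2}.$$
This score inequality is familiar from empirical Bayes theory (Jiang and Zhang, 2009). It shows that $D$, and hence $\Phi$, is 1-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}D(\theta+\xi)\le1$.

*Step 2: consistency makes $\Phi(\theta^\circ)$ small.* By (A.4), the posterior odds of $T$ against $\emptyset$ are at most
$$\exp\{sr^2+(\|Z\|^2-D(Z)^2)/2\}.$$
Under $\theta^\circ$ these odds exceed one with probability tending to one, and $\|Z\|^2=(1+o_P(1))(N+sr^2)$. Step 1 then gives
$$\Phi(\theta^\circ)\le(1+o(1))\sqrt{aN}.\tag{S.4}$$

*Step 3: $\Phi$ is larger at another admissible point.* Let $h\sim N(0,\tau^2I_{\mathcal V})$ be independent of $\xi$. The function $(2\pi)^{-N/2}e^{-D^2/2}$ is a probability density. Since cross-entropy is at least entropy,
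$$\mathbb ED(\theta^\circ+h+\xi)^2\ge N+d\log(1+\tau^2)\ge N+4aN.$$
The same argument without $h$ gives $\Phi(\theta)\ge\sqrt{N-1}$ for every $\theta$.

The variance of $D(\theta^\circ+h+\xi)$ is at most $1+\tau^2\le N$, so $\mathbb E\Phi(\theta^\circ+h)\ge2\sqrt{aN}$. Also, $\operatorname{Var}\Phi(\theta^\circ+h)\le\tau^2$ and $\mathbb E\|h\|^2\le\tau^2N$. Chebyshev's and Markov's inequalities, with (S.3) and (S.4), yield a fixed $h\in\mathcal V$ such that
$$\|h\|\le2\tau\sqrt N,\qquad \Phi(\theta^\circ+h)-\Phi(\theta^\circ)\ge\sqrt N/2.$$
The Lipschitz property gives $\|h\|\ge\sqrt N/2\ge B$.

Put $u=h/\|h\|$, and divide the segment from $\theta^\circ$ to $\theta^\circ+h$ into equal steps of length $t\in[B/2,B]$. The average slope of $\Phi$ is at least $1/(4\tau)$. So one step, starting at a point $\theta$, satisfies
$$\Phi(\theta+tu)-\Phi(\theta)\ge t/(4\tau).$$

*Step 4: the posterior at $\theta$ is biased.* By (S.3), $t/\tau\to\infty$. For $Z=\theta+\xi$, Step 1 therefore gives
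$$D(Z+tu)-D(Z)\ge(1-o_P(1))\frac t{4\tau},\qquad D(Z)\ge(1-o_P(1))\sqrt N.$$
Thus $D(Z+tu)^2-D(Z)^2\ge4Bt$ with probability tending to one. On that event,
$$\int e^{-t\langle u,Z-x\rangle}\,\Pi_Z(dx)=\exp\Big\{\frac{t^2-D(Z+tu)^2+D(Z)^2}2\Big\}\le e^{-3Bt/2}.$$
Markov's inequality gives $\Pi_Z\{\langle u,Z-x\rangle\le B\}\le e^{-Bt/2}\to0$. Since $\kappa B\ge2r$, (S.2) holds.

*Step 5: the design.* Let $v$ be the first coordinate vector. Replace the column $X^\circ v$ by $\sqrt{1-\kappa^2}\,X^\circ v+\kappa X^\circ u$. The new design lies in $\mathcal X(\kappa)$ and has $\Sigma_T=I+\kappa(uv'+vu')$. Lemma S.1 proves the theorem, with $\beta=\theta^-/\sqrt n$. ∎

### S.3 Two Tools for the Upper Bounds

In this section and the next two, $S$ is the true model and $T\ne S$ is any model with $|T|\le s$. Put $j_+=|T\setminus S|$, $j_-=|S\setminus T|$ and $j=j_++j_-$. At most $G^j$ models have a given $j$. Let $P_T$ be the projection onto the columns of model $T$, and put
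$$R_+=\|(P_{T\cup S}-P_S)Y\|^2,\qquad R_-=\|(P_{T\cup S}-P_T)Y\|^2.$$

**Lemma S.2.** *Suppose that $\Sigma_U\succeq I/4$ for all $|U|\le2s$, that $\beta\in\mathcal B(r)$, and that $\|\mathbb EY-X\beta\|\le\delta$. With probability $1-O(1/G)$, for all $T$,*
$$R_+\le mj_++Cj(\Delta_*+\delta^2),\qquad R_-\ge mj_-+j_-r^2/16-Cj(\Delta_*+\delta^2).$$

*Proof.* Let $R$ be chi-squared with $k$ degrees of freedom and noncentrality $\nu$. By Birgé (2001, Lemma 8.1), each of the inequalities
$$-2\sqrt{(k+2\nu)y}\ \le\ R-k-\nu\ \le\ 2\sqrt{(k+2\nu)y}+2y\tag{S.5}$$
fails with probability at most $e^{-y}$. For $R_+$ we have $k=mj_+$ and $\nu\le\delta^2$. For $R_-$ we have $k=mj_-$ and $\sqrt\nu\ge r\sqrt{j_-}/2-\delta$, so $\nu\ge j_-r^2/8-\delta^2$. Take $y=2j\log G$, use $2\sqrt{2\nu y}\le\nu/2+4y$, and sum over $T$. ∎

**Lemma S.3.** *Let $\gamma,\Lambda>0$ satisfy $\gamma\Lambda\ge\log G$. Suppose that, with probability tending to one uniformly,*
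$$\log(M_T/M_S)\le\gamma(C_2j\Lambda-j_-r^2/C_2)\quad\text{for all }T.$$
*Then the prior (2.4) with $q=e^{-(C_2+2)\gamma\Lambda}$ is consistent whenever $r^2\ge C_2(2C_2+4)\Lambda$.*

*Proof.* The posterior odds $q^{j_+-j_-}M_T/M_S$ are at most $G^{-2j}$. Their sum is $O(1/G)$. ∎

### S.4 Proof of Theorem 2.2

By Stirling's formula, the normalizing constant $c_\lambda$ of $\mathrm{Lap}(\lambda)$ satisfies
$$\log c_\lambda=m\log(\lambda/\sqrt m)+O(m).\tag{S.6}$$

**Case $\eta>1$.** Here $\lambda^2=m/(1+\kappa^2s)$. We use the Lipschitz property of the log density, as Castillo et al. (2015) do for scalar coefficients. Completing the square gives
$$M_U=\{c_\lambda(2\pi)^{m/2}\}^{|U|}(\det\Sigma_U)^{-1/2}e^{\|P_UY\|^2/2}\ \mathbb E\exp\Big\{-\lambda\sum_{g\in U}\|y_g\|\Big\},$$
where the expectation is over $y\sim N(\Sigma_U^{-1}Z_U,\Sigma_U^{-1})$.

Let $U$ be the disjoint union of $A$ and $V$, with $|A|\le s$ and $1\le|V|\le s$. Put $R=\|(P_U-P_A)Y\|^2$. We can write
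$$y_A=y^0-\Sigma_A^{-1}\Sigma_{AV}y_V,$$
where $y^0\sim N(\Sigma_A^{-1}Z_A,\Sigma_A^{-1})$ is independent of $y_V$. Hence
$$\lambda\Big|\sum_{g\in U}\|y_g\|-\sum_{g\in A}\|y_g^0\|\Big|\le\lambda\big(\sqrt{|V|}+2\kappa\sqrt s\big)\|y_V\|\le3\sqrt{m|V|}\,\|y_V\|.$$

The Schur complement of $\Sigma_A$ in $\Sigma_U$ has eigenvalues in $[1/2,3/2]$. So $y_V$ has covariance at most $2I$ and a mean of squared norm at most $2R$, and the two log determinants differ by $O(m|V|)$. We bound the ratio of the two expectations above by Gaussian concentration and below by Jensen's inequality. With (S.6), this gives
$$\Big|\log\frac{M_U}{M_A}-\frac R2+\frac{m|V|}2\log(1+\kappa^2s)\Big|\le\frac R4+Cm|V|.$$

Apply this bound with $U=T\cup S$, first for $A=S$ and then for $A=T$; it is trivial when $V$ is empty. Since $m<K\Delta_{\rm free}$,
$$\log(M_T/M_S)\le\tfrac34R_+-\tfrac14R_-+Cj\Delta_{\rm free}.$$
Lemmas S.2 and S.3, with $\delta=0$, $\gamma=1$ and $\Lambda=\Delta_{\rm free}$, complete this case.

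**Case $\eta\le1$.** The constants $C$ in this case do not depend on $K$. We have
$$\kappa^2s\le2\eta/K,\qquad K^2\log G\le\eta^2m.\tag{S.7}$$
Write $Z=\Sigma\theta+\xi$, where now $\xi\sim N(0,\Sigma)$. Let $\mathcal E_U$ be the event that $\|\xi_g\|\le2\sqrt m$ for all $g\in U$. The event $\mathcal E=\mathcal E_{\{1,\dots,G\}}$ has probability at least $1-Ge^{-m/2}\to1$. Put $b_U=\|\theta_{S\setminus U}\|$. Both $M_U$ and $\Pi_U(\cdot\mid Y)$ are functions of $\xi_U$.

*A posterior moment.* For $w\in\{1/8,1\}$, uniformly in $\vartheta\in\mathbb R^m$,
$$\log\int e^{-w\|y-\vartheta\|^2}\mu(dy)=-\sqrt m\,\|\vartheta\|+O(m).\tag{S.8}$$
For the Laplace part of $\mu$, this follows from (S.6) and the triangle inequality. The Gaussian part contributes at most $e^{-w\|\vartheta\|^2/3}\le e^{-\sqrt m\|\vartheta\|+Cm}$.

For $|U|\le s$, the likelihood within model $U$ is proportional to
$$\exp\{\langle\xi_U,(x-\theta)_U\rangle-\tfrac12\langle x-\theta,\Sigma(x-\theta)\rangle\}.$$
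On $\mathcal E_U$ this lies between $e^{-\|x-\theta\|^2-16sm}$ and $e^{-3\|x-\theta\|^2/16+16sm}$. Applying (S.8) to each block gives, on $\mathcal E_U$,
$$\int e^{\|x-\theta\|^2/16}\,\Pi_U(dx\mid Y)\le e^{Csm+b_U^2}.\tag{S.9}$$

*Adding one group.* Let $|U|<s$ and $g\notin U$. The argument of $F$ in (2.2) equals $\theta_g+e(x)+\zeta$, where
$$\zeta=\xi_g-\Sigma_{gU}\Sigma_U^{-1}\xi_U,\qquad e(x)=\{(\Sigma-I)(\theta-x)\}_g+\Sigma_{gU}\Sigma_U^{-1}\xi_U.$$
The vector $\zeta$ is independent of $\xi_U$, and its covariance has eigenvalues in $[1-2\kappa^2,1]$. On $\mathcal E_U$ we have $\|e(x)\|\le\kappa\|x-\theta\|+4\kappa\sqrt{sm}$. For large $K$ and $0<w\le1$, (S.9) and Jensen's inequality therefore give
$$\int e^{w\|e(x)\|^2}\,\Pi_U(dx\mid Y)\le\exp\{Cw\kappa^2(sm+b_U^2)\}.\tag{S.10}$$
Gaussian integration in (2.3) shows that, for every fixed $z$,
$$\mathbb EF_\eta(z+\zeta)\le e^{\eta\|z\|^2/2},\qquad \mathbb EF_\eta(z+\zeta)^{-1}\le(1+\eta^2+2\eta\kappa^2)^{m/2}e^{-\eta\|z\|^2/6}.\tag{S.11}$$

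Suppose $g\notin S$. On $\mathcal E_{U\cup\{g\}}$ we have $\|\zeta\|\le3\sqrt m$. The Laplace part then contributes at most $e^{-10m}e^{\|e(x)+\zeta\|^2/2}\le e^{-m+\|e(x)\|^2}$ to $F$. Combining (S.7), (S.10) and (S.11), for large $K$,
$$\mathbb E\Big[1_{\mathcal E_{U\cup\{g\}}}\frac{M_{U\cup\{g\}}}{M_U}\,\Big|\,\xi_U\Big]\le1_{\mathcal E_U}\exp\Big\{\eta^2m+\frac{\eta b_U^2}{32s}\Big\}.\tag{S.12}$$

Suppose $g\in S$. Apply Jensen's inequality to the reciprocal of (2.2), and use $F\ge F_\eta/2$ and $\|\theta_g+e(x)\|^2\ge\|\theta_g\|^2/2-\|e(x)\|^2$. The same three bounds give
$$\mathbb E\Big[1_{\mathcal E_{U\cup\{g\}}}\frac{M_U}{M_{U\cup\{g\}}}\,\Big|\,\xi_U\Big]\le1_{\mathcal E_U}\exp\Big\{\eta^2m+\frac{\eta b_U^2}{32s}-\frac{\eta\|\theta_g\|^2}{12}\Big\}.\tag{S.13}$$

*Summing over models.* Put $A=T\cap S$. Iterate (S.12) from $A$ to $T$, and (S.13) from $A$ to $S$. Each path has at most $s$ steps, and $b_U\le b_A$ along both. By the Cauchy–Schwarz inequality,
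$$\Big(\mathbb E1_{\mathcal E}\sqrt{M_T/M_S}\Big)^2\le\mathbb E\Big[1_{\mathcal E}\frac{M_T}{M_A}\Big]\,\mathbb E\Big[1_{\mathcal E}\frac{M_A}{M_S}\Big]\le\exp\Big\{j\eta^2m-\frac{\eta j_-r^2}{48}\Big\}.$$
Take $q=e^{-2\eta^2m}$ and $r^2\ge192\eta m=192K\Delta_{\rm free}$. On $\mathcal E$, the square root of the posterior odds of $T$ against $S$ then has expectation at most $e^{-j\eta^2m/2}\le G^{-2j}$. The sum over $T$ tends to zero, which proves consistency. ∎

### S.5 Proofs of Theorem 2.3 and Corollary 2.4

For later use, we allow an approximation error $\delta$ as in Lemma S.2. With $w=\gamma/(1+\gamma)$, the $g$-prior gives
$$\log(M_T/M_S)=\tfrac w2(R_+-R_-)-\tfrac m2(j_+-j_-)\log(1+\gamma).$$
We have $\gamma/2\le w\le\gamma$, $\ 0\le\log(1+\gamma)-w\le\gamma^2/2$, and $m\gamma^2\le\log G\le\gamma\Delta_*$. Lemma S.2 thus verifies the hypothesis of Lemma S.3 with $\Lambda=\Delta_*+\delta^2$. Consistency follows whenever
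$$r^2\ge C(\Delta_*+\delta^2).\tag{S.14}$$

The lower bound uses the usual random sign mixture (Ingster and Suslina, 2003). Let $Q_g$ be the law of $Y$ when only group $g$ is active and $\theta_g$ has independent uniform signs times $r/\sqrt m$. Let $Q_0$ be the law under $\theta=0$. Since $\Sigma_{gg}=I$,
$$\mathrm{KL}(Q_g\,\|\,Q_0)\le\log\int\Big(\frac{dQ_g}{dQ_0}\Big)^2dQ_0=m\log\cosh\frac{r^2}m\le\min\Big\{r^2,\frac{r^4}{2m}\Big\}.$$
This is at most $\frac12\log G$ when $r^2\le c\Delta_*$. Fano's inequality gives every selector a worst-case error probability of at least $1/2-o(1)$. This proves Theorem 2.3.

Existence in Corollary 2.4 is Theorem 2.2. If $r^2\le c\Delta_{\rm free}$, then along a subsequence either $r^2\le2c\Delta_*$ or $r^2\le2cm\log(1+\kappa^2s)$. Theorem 2.3 rules out consistency in the first case, and Theorem 2.1 in the second. ∎

### S.6 Proof of Theorem 3.1

Use $\theta=\sqrt nf$, $r=\sqrt n\rho$ and the notation of Section S.1. As before, consistency forces $r\to\infty$.

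*The designs.* Let $l=\lceil\alpha\rceil$. Let $\varphi(t)$ be proportional to $(2t-1)\{t(1-t)\}^{l+1}$ on $[0,1]$ and zero elsewhere, with $\|\varphi\|=1$. Put $\psi(t)=\sqrt2\varphi(2t)$, $b=\|\psi\|_\infty$ and $v=\psi(x_1)$.

For a large constant $K$, let $L$ be the least power of two exceeding $Kr^2$ in case (a), or $Kn^{1/(2\alpha+1)}$ in case (b). The $d=(s-1)L$ functions
$$\varphi_{gk}(x)=\sqrt{2L}\,\varphi(2Lx_g-k),\qquad 2\le g\le s,\quad L\le k<2L,$$
are orthonormal and orthogonal to every $\psi(x_g)$. Call their span $\mathcal V$. For signs $\omega_{gk}$, put
$$u=\sum_{g=2}^su_g,\qquad u_g=d^{-1/2}\sum_k\omega_{gk}\varphi_{gk}.$$
Then $\|u\|=1$ and $|u_g|\le b/\sqrt{s-1}$. Define, by a Riesz product,
$$p(x)=1+\frac{\kappa}{2b}\,\psi(x_1)\operatorname{Im}\prod_{g=2}^s\Big(1+\frac{\mathrm i\,u_g(x_g)}b\Big).$$
The product has modulus at most $\sqrt e$ and integral one, and $\psi$ has integral zero. So $p$ satisfies (B.2). Integrating out all but two coordinates shows that its Gram operator on $\mathcal H$ is exactly $I+\kappa'(uv'+vu')$, where $\kappa'=\kappa/(2b^2)$.

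*The signals.* Put $H=4r/\kappa'$ and
$$\theta=r\sum_{g\le s}\psi(x_g)+Hu.$$
Each component of $f=\theta/\sqrt n$ has norm at least $\rho$. Interpolation between orders $0$ and $l$ gives $\|u_g\|_\alpha\le CL^\alpha/\sqrt s$, so
$$\|f_g\|_\alpha\le C\rho\,(1+L^\alpha/\sqrt s).$$
In both cases this is at most one if $c$ is chosen small after $K$. Thus $\theta$ and $\theta^-$ satisfy (B.3).

In both cases $H^2\le Cd/K\le d/64$ and $d\to\infty$. Hence, under $\theta$ and the uniform design, the event $\mathcal A=\{\|Z_{\mathcal V}\|^2\le33d/32\}$ has probability tending to one. Here the subscript denotes projection onto $\mathcal V$.

*The posterior has little energy in $\mathcal V$.* We claim that, uniformly in the signs,
$$\Pi_Z(\mathcal C)\xrightarrow{P}0,\qquad \mathcal C=\{x:\|x_{\mathcal V}\|^2>d/16\}.\tag{S.15}$$
In case (b), we have $\|x_{\mathcal V}\|\le\|x-\theta\|+H$, and the posterior concentrates where $\|x-\theta\|^2\le2C_1d/K$. Since $\Pi(T\mid Y)\to1$, the claim follows for large $K$.

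In case (a), we use a testing argument in the manner of Ghosal et al. (2000). By (S.5), $P_x(\mathcal A)\le e^{-c_0d}$ for $x\in\mathcal C$, with $c_0>0$ universal. Under $\theta$, the event $\{\ell(\theta)\le\|\theta\|^2\}$ has probability tending to one. A change of measure gives
$$\mathbb E_\theta\Big[1_{\mathcal A}\,1\{\ell(\theta)\le\|\theta\|^2\}\int_{\mathcal C}e^{\ell(x)}\mu_T(dx)\Big]\le e^{\|\theta\|^2}\int_{\mathcal C}P_x(\mathcal A)\,\mu_T(dx)\le e^{\|\theta\|^2-c_0d}.$$
Consistency and (A.4) give $M_T\ge e^{-sr^2}$ with probability tending to one. Since $\|\theta\|^2+sr^2\le Cd/K$, (S.15) follows for large $K$.

*The posterior is biased.* Draw the signs uniformly, then the data, and then $x\sim\Pi_Z$. Given the data and $x$, the signs are independent with means $\tanh(H\langle Z,\varphi_{gk}\rangle/\sqrt d)$. On $\mathcal A\cap\{x\notin\mathcal C\}$, the conditional mean of $\langle u,x\rangle$ is therefore at most
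$$(H/d)\,\|Z_{\mathcal V}\|\,\|x_{\mathcal V}\|\le H/3,$$
and its conditional variance is at most $\|x_{\mathcal V}\|^2/d\le1$.

Also, $\langle u,Z\rangle=H+O_P(1)$ and $H\to\infty$. So $\langle u,Z-x\rangle\ge H/2=2r/\kappa'$ with probability tending to one. Some fixed choice of signs does at least as well as the average. For that choice, Lemma S.1 applies with $\kappa'$ in place of $\kappa$. ∎

### S.7 Proof of Theorem 3.2

Use the groups $\theta_{gk}=\sqrt n\langle f_g,e_k\rangle$, $k\le m$. By (B.2), their Gram matrix has eigenvalues in $[1/2,3/2]$. By (B.3), the squared approximation error is at most $\delta^2=2nsm^{-2\alpha}$, and $\|\theta_g\|^2\ge r^2:=n\rho^2-\delta^2$ for $g\in S$. Section S.3 applies with $\mathbb R^n$ replaced by $L^2(np\,dx)$, since all its projections have finite rank.

For the $g$-prior, take $m=\lceil(ns/\sqrt{\log G})^{2/(4\alpha+1)}\rceil$. Then (3.3) implies (S.14).

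For the design-free prior, take $m=\lceil(ns)^{1/(2\alpha+1)}\rceil$ and independent slabs $\theta_{gk}\sim N(0,(m/k)^{2\alpha})$. Let $A$ be the diagonal matrix with entries $(k/m)^\alpha$ in each block. Then
$$M_T=\det A_T\,\det(\Sigma_T+A_T^2)^{-1/2}\exp\{\tfrac12Z_T'(\Sigma_T+A_T^2)^{-1}Z_T\}.$$
Each block of $A$ has log determinant in $[-\alpha m,0]$, and $\Sigma+A^2$ has eigenvalues in $[1/2,5/2]$. The determinants thus contribute $O(mj)$ to $\log(M_T/M_S)$.

Append the rows $A$ to the normalized design, and append zeros to the response. The quadratic form above is the squared norm of the projection onto model $T$ in this augmented regression. Its noise has covariance at most the identity, and its squared approximation error is at most $\delta^2+\|A\theta\|^2\le3m$.

Put $\Lambda=m+\log G$. By (S.5) and a union bound, with probability tending to one, the noise projections in the augmented $R_\pm$ have squared norm at most $Cj\Lambda$ for all $T$. Consequently,
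$$R_+\le Cj\Lambda,\qquad R_-\ge j_-r^2/4-Cj\Lambda.$$
Since $\log(M_T/M_S)=(R_+-R_-)/2+O(mj)$, Lemma S.3 with $\gamma=1$ gives consistency under (3.2). ∎

### S.8 Proof of Theorem 3.3

*The $g$-prior.* Use $m=\lceil n^{2/(4\alpha+1)}\rceil$ trigonometric functions per covariate. By Hoeffding's inequality, the largest entrywise error of the sample Gram matrix is $O_P(\sqrt{\log(Gm)/n})$. Since $sm\le n^{2/5+o(1)}$, the eigenvalue condition of Lemma S.2 holds with probability tending to one. By Markov's inequality, so does its approximation condition with $\delta^2=nsm^{-2\alpha}\log n$. Now
$$\Delta_*+\delta^2=n^{1/(4\alpha+1)+o(1)}=o(n\rho^2),$$
so (S.14), applied conditionally on the covariates, gives consistency.

*Design-free spline priors.* Use the construction for case (a) in Section S.6. Its signals, and the prior on the models $\emptyset$, $T^-$ and $T=\{1,\dots,s\}$, lie in one space of additive piecewise polynomials on a dyadic partition. The dimension $N$ of this space satisfies
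$$\|\theta\|^2+sr^2\le N\le n^{b'}$$
for some $b'<1/3$. The squares of an orthonormal basis sum to at most $CN$ at every point. The matrix Bernstein inequality (Tropp, 2012) therefore gives
$$\|\widehat\Sigma-\Sigma\|_{\rm op}=O_P\big(\sqrt{N\log n/n}\big)$$
for the sample Gram matrix, uniformly over (B.2). The same bound holds for the square roots.

The regression log-likelihood is (S.1) with $\widehat\Sigma$ in place of $\Sigma$. Couple it to the white noise log-likelihood through the same $\xi$. On $\{\|x\|\le50\sqrt N\}$, the two differ uniformly by $O_P(\sqrt{N^3\log n/n})=o_P(1)$. Outside this ball, both are below $-2N$ with probability tending to one. By (A.4), the outside region contributes at most $e^{-N}\Pi(\emptyset)$ to the unnormalized posterior weight of each model.

Hence the posterior model probabilities, conditioned on $\{\emptyset,T^-,T\}$, differ by $o_P(1)$ between the two experiments, uniformly over the construction. The proofs of Lemma S.1 and Theorem 3.1(a) use only these probabilities. Consistency in (3.4) for the uniform design thus supplies their hypotheses in (3.1). Their conclusion transfers back to (3.4), so the posterior probability of $T^-$ tends to zero under $\theta^-$ and the density $p$ of Section S.6. ∎
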